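# A SHORT PROOF OF RUPPERT'S CONVERGENCE THEOREM FOR RECURSIVE ESTIMATORS, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Ruppert's theorem asserts the strong convergence of a stochastic gradient recursion with matrix gains and dependent data, whose update factors as $h_1(x,\xi)h_2(x)$. We give a short, self-contained proof of the theorem when $h_2$ is scalar, and show that the theorem as printed is false when $h_2$ is a vector. The same proof gives the exact correction. Under Ruppert's assumptions, with probability one, the iterates converge to zero if and only if $\|h_2\|=O(1+\|\bar h\|)$ along their path, where $\bar h$ is the mean update.

AMS Subject Classification: 62L20.

Key Words and Phrases: Stochastic approximation, matrix gains, dependent data, block averages, nonlinear regression.

## 1. Introduction.

This note concerns the recursion

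$$x_{n+1}=x_n-n^{-1}H_n\,h(x_n,\xi_n),\qquad h(x,\xi)=h_1(x,\xi)h_2(x). \tag{1.1}$$

The $H_n$ are random positive definite matrices, the $\xi_n$ may be dependent, $h_2$ takes values in $\mathbb R^r$, and the mean $\bar h$ of $h$ is the gradient of a function $V$. Ruppert (undated) studied (1.1) in order to prove consistency of the regression estimators of Albert and Gardner (1967) without projecting them onto a bounded set. His Theorem 3.1 states that $x_n\to0$ almost surely under assumptions A1 to A11 below.

That statement cannot be proved as printed: Section 3 contains an example with $r=2$ in which all eleven assumptions hold and $x_n\to\infty$ with positive probability. The gap is in the last step of the original proof, where an error $o(\|h_2\|^2)$ is absorbed into $\|\bar h\|^2=\|\bar h_1h_2\|^2$ by means of a lower bound on $\|\bar h_1\|$. In effect, this uses

$$\inf_{\|x\|>\varepsilon}\|\bar h(x)\|/\|h_2(x)\|>0\quad\text{for all }\varepsilon>0. \tag{1.2}$$

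The assumptions imply (1.2) when $r=1$, but not in general.

We retain A1 to A11 and prove that, almost surely, $x_n\to0$ if and only if $\|h_2(x_n)\|=O(1+\|\bar h(x_n)\|)$. This condition is automatic when $r=1$, under (1.2), and in Ruppert's linear regression example. Since it is also necessary, no case in which the printed conclusion is true is lost.

The proof is simpler than the original in two main respects.

First, each block of iterates is compared with the point at which it *ends*. Ruppert expands about the starting point. He must then bound the possible increase of $V$ on blocks that start near zero, which he does with three interlocking null sequences and a lemma of Derman and Sacks (1959). Expanding about the endpoint shows directly that a late block which ends above a fixed level of $V$ has decreased $V$. No other case needs an estimate.

Second, only complete blocks are averaged, and uniformity in $x$ comes from one step-function approximation. This removes the maximal inequality, the auxiliary measures for partial blocks, the passage through weak convergence, and the theorem of Ranga Rao (1962).

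The blocks, the variance calculation in Lemma 3.1, and the plan of combining a uniform strong law with descent of $V$ are Ruppert's. The step-function device is the usual one for proving the Banach space strong law of Mourier (1953). Bertsekas and Tsitsiklis (2000) treat a cycle of updates as one perturbed gradient step, under a growth condition like ours. Qiu, Ma and Milzarek (2024) give a recent block analysis for martingale noise. Expansion about the new iterate is familiar from proximal methods, and Cai and Diakonikolas (2024) use end-of-cycle gradients for convex incremental methods.

We know of no earlier argument at this level of generality other than Ruppert's. Bertsekas and Tsitsiklis require errors that are martingale differences or are of the order of the step size. Laruelle and Pagès (2012) allow dependent data, but their main theorem needs a Lyapunov inequality for every value of the noise. Liu, Chen and Zhang (2025) need a stable limiting differential equation at infinity, which excludes bounded $\bar h$. The last two papers use scalar gains.

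## 2. Notation and assumptions.

Functions are Borel measurable, a prime denotes transposition, and $\|A\|^2=\operatorname{Trace}A'A$. Relations between random variables hold almost surely. The initial value $x_1\in\mathbb R^p$ is arbitrary. Fix $\alpha>2$ and put

$$n(k)=\lfloor k^\alpha\rfloor,\qquad I_k=\{n(k),\dots,n(k+1)-1\},\qquad \rho_k=\sum_{i\in I_k}i^{-1}.$$

Then $\rho_k\sim\alpha/k$, so $\rho_k\to0$ and $\sum\rho_k=\infty$. The assumptions are Ruppert's, with his numbering.

**A1.** $h(x,\xi)=h_1(x,\xi)h_2(x)$ for $x\in\mathbb R^p$ and $\xi\in\mathbb R^q$, where $h_1$ is $p\times r$ and $h_2$ is $r\times1$.

**A2.** The random matrices $H_n$ are symmetric, with eigenvalues in $[\underline\lambda,\bar\lambda]$ for some random variables $0<\underline\lambda\le\bar\lambda<\infty$.

**A3.** $\mu$ is a probability measure on $\mathbb R^q$. We write $\mu g=\int g\,d\mu$.

**A4.** There is a constant $c$ such that, whenever $g\in L^2(\mu)$ and $\mu g=0$,

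$$E\max_{m\le\ell\le n}\Big(\sum_{i=m}^{\ell}c_i\,g(\xi_i)\Big)^2\le c\,\mu(g^2)\sum_{i=m}^nc_i^2$$

for all $m<n$ and all constants $c_m,\dots,c_n$.

**A5.** $\|h_1(x,\xi)\|\le h_3(\xi)$ for a continuous $h_3\in L^2(\mu)$.

**A6.** For each $\xi$, $\sup_x\|h_1(x,u)-h_1(x,\xi)\|\to0$ as $u\to\xi$.

REMARK. Ruppert writes A4 for $\mu(g^2)=1$ and applies it in the homogeneous form above. The two forms are equivalent unless $\mu$ is a point mass, in which case the normalized form is empty. (If $\mu(g^2)=0$, consider $g+tg_0$ with $g_0$ centered and normalized, and let $t\to0$.)

NOTATION. Let $\bar h_1(x)=\mu h_1(x,\cdot)$ and $\bar h(x)=\bar h_1(x)h_2(x)$.

**A7.** $h_2$ is bounded near $0$.

**A8.** For each $\varepsilon>0$, both $\|\bar h_1\|$ and $\|\bar h\|$ are bounded away from zero on $\{\|x\|>\varepsilon\}$.

**A9.** $\bar h=\nabla V$, where (i) $\inf_{\|x\|>\varepsilon}V(x)>V(0)$ for each $\varepsilon>0$, and (ii) the Hessian of $V$ has norm at most a constant $M$.

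**A10.** $\|h(x,\xi)-h(y,\xi)\|\le h_4(\xi)\|x-y\|$ for some $h_4\in L^2(\mu)$.

**A11.** $\delta_k=\max_{i\in I_k}\|H_i-H_{n(k)}\|\to0$.

NOTATION. The weighted empirical measure $\mu_k$ of the $k$th block is defined by

$$\mu_kg=\rho_k^{-1}\sum_{i\in I_k}i^{-1}g(\xi_i).$$

## 3. General results.

LEMMA 3.1. *Under* A3 *and* A4, $\mu_kg\to\mu g$ *almost surely for each* $g\in L^2(\mu)$.

PROOF. By A4,

$$E(\mu_kg-\mu g)^2=O\Big(\rho_k^{-2}\sum_{i\in I_k}i^{-2}\Big)=O\Big(\frac1{\rho_k\,n(k)}\Big)=O(k^{1-\alpha}).$$

This is summable, so $\sum_k(\mu_kg-\mu g)^2<\infty$ almost surely. □

LEMMA 3.2. *Under* A3 *to* A6, *almost surely*

$$\varepsilon_k=\sup_x\|\mu_kh_1(x,\cdot)-\bar h_1(x)\|\to0.$$

PROOF. Let $u_1,u_2,\dots$ be dense in $\mathbb R^q$, and set

$$d_j(\xi)=\sup_x\|h_1(x,\xi)-h_1(x,u_j)\|,\qquad g_m=\min_{j\le m}d_j.$$

By A6, each $d_j$ is continuous and $g_m\downarrow0$ pointwise. By A5, $g_m\le h_3+h_3(u_1)$. Hence $g_m\in L^2(\mu)$ and $\mu g_m\to0$.

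Fix $m$ and partition $\mathbb R^q$ into Borel sets $C_1,\dots,C_m$ with $g_m=d_j$ on $C_j$. For every $x$, the step function equal to $h_1(x,u_j)$ on $C_j$ is within $g_m$ of $h_1(x,\cdot)$. Therefore

$$\varepsilon_k\le\mu_kg_m+\mu g_m+\sum_{j\le m}h_3(u_j)\,|\mu_k(C_j)-\mu(C_j)|.$$

Lemma 3.1 gives $\limsup_k\varepsilon_k\le2\mu g_m$. Now let $m\to\infty$. □

THEOREM 3.1. *Let* $x_n$ *be defined by* (1.1), *and assume* A1 *to* A11. *With probability one,* $x_n\to0$ *if and only if*

$$\sup_n\frac{\|h_2(x_n)\|}{1+\|\bar h(x_n)\|}<\infty. \tag{3.1}$$

PROOF. Necessity is immediate from A7. For sufficiency, fix a sample point at which (3.1), A2 and A11 hold. By the lemmas, we may suppose that $\varepsilon_k\to0$ and that $\mu_kh_3$ and $\mu_kh_4$ are bounded. The rest of the argument is deterministic. Suppressing the index $k$, write

$$y=x_{n(k+1)},\qquad H=H_{n(k)},\qquad w=1+\|\bar h(y)\|,\qquad D=\max_{i\in I_k}\|x_i-y\|.$$

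By (3.1), $\|h_2(y)\|=O(w)$ as $k\to\infty$.

For $i\in I_k$, A1, A5 and A10 give $\|h(x_i,\xi_i)\|\le h_3(\xi_i)\|h_2(y)\|+h_4(\xi_i)D$. Adding the lengths of the steps in the block, we get

$$D\le\bar\lambda\rho_k\big(\|h_2(y)\|\,\mu_kh_3+D\,\mu_kh_4\big).$$

The coefficient of $D$ on the right tends to zero, so

$$D=O(\rho_kw). \tag{3.2}$$

Next, $x_{n(k)}-y=\sum_{i\in I_k}i^{-1}H_ih(x_i,\xi_i)$. In this sum replace $x_i$ by $y$, then $H_i$ by $H$, and finally $\mu_kh_1(y,\cdot)$ by $\bar h_1(y)$. Bounding the three errors in that order gives

$$
\begin{aligned}
\|x_{n(k)}-y-\rho_kH\bar h(y)\|
&\le\rho_k\big(\bar\lambda D\,\mu_kh_4+\delta_k\|h_2(y)\|\,\mu_kh_3+\bar\lambda\varepsilon_k\|h_2(y)\|\big)\\
&=o(\rho_kw).
\end{aligned}\tag{3.3}
$$

Expand $V$ about $y$. By A9(ii), A2, (3.2), (3.3) and $w^2\le2+2\|\bar h(y)\|^2$, for large $k$,

$$
\begin{aligned}
V(x_{n(k)})-V(y)&\ge\bar h(y)'(x_{n(k)}-y)-\tfrac12MD^2\\
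&\ge\rho_k\big(\underline\lambda\|\bar h(y)\|^2-o(w^2)\big)\\
&\ge\rho_k\big(\tfrac12\underline\lambda\|\bar h(y)\|^2-o(1)\big).
\end{aligned}\tag{3.4}
$$

Let $v_k=V(x_{n(k)})-V(0)\ge0$ and fix $\eta>0$. The set $\{V>V(0)+\eta\}$ misses a neighborhood of $0$. By A8, there is thus a $\gamma>0$ with $\frac12\underline\lambda\|\bar h\|^2\ge2\gamma$ on this set. So (3.4) shows that, for all $k$ from some $K$ on,

$$v_{k+1}\le\max\{\eta,\ v_k-\gamma\rho_k\}.$$

By iteration, $v_{k+1}\le\max\{\eta,\ v_K-\gamma\sum_{j=K}^k\rho_j\}$, which equals $\eta$ for large $k$. Hence $v_k\to0$, and $x_{n(k)}\to0$ by A9(i). Since $\bar h$ is continuous, $w$ is then bounded. Thus $D\to0$ by (3.2), and $x_n\to0$. □

COROLLARY 3.1. *Under* A1 *to* A11, $x_n\to0$ *almost surely provided that, for some constant* $C$,

$$\|h_2(x)\|\le C(1+\|\bar h(x)\|)\quad\text{for all }x. \tag{3.5}$$

*This condition holds if* $r=1$, *if* (1.2) *holds, or if* $h_2$ *is bounded.*

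PROOF. Condition (3.5) implies (3.1), and it is trivial for bounded $h_2$. Under (1.2), it holds on a small ball about $0$ by A7, and off that ball by (1.2). If $r=1$, then $\|\bar h\|=\|\bar h_1\|\,|h_2|$, so A8 implies (1.2). □

REMARKS. The endpoint $y$ depends on all the data in the block. This does no harm, because Lemma 3.2 is uniform in $x$.

Assumption A4 was used only through the conclusion of Lemma 3.1, which may replace it in the subsequent results. Neither the maximum in A4 nor the continuity of $h_3$ was needed.

EXAMPLE (A1 to A11 do not imply convergence). Take $p=q=1$ and $r=2$. Let the $\xi_n$ be independent, with common law $\mu$ uniform on $\{-1,1\}$. Put $t_n=\frac12(1+\log n)^{-1/2}$ and

$$h_1(x,\xi)=[\tanh x\quad\xi],\qquad h_2(x)=[1\quad x]',\qquad H_n=1-t_n\xi_n.$$

Then $h(x,\xi)=\tanh x+\xi x$, and the assumptions are checked as follows.

- A1, A3, A6 and A7 are evident.
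- A2 and A11 hold because $\frac12\le H_n\le\frac32$ and $H_n\to1$.
- A4 holds with $c=4$, by Doob's $L^2$ maximal inequality.
- A5 and A10 hold with $h_3(\xi)=h_4(\xi)=1+|\xi|$.
- A8 and A9 hold because $\|\bar h_1(x)\|=|\bar h(x)|=|\tanh x|$ and $V(x)=\log\cosh x$.

Since $\xi_n^2=1$, the recursion is

$$x_{n+1}=\Big(1+\frac{t_n-\xi_n}{n}\Big)x_n-\frac{H_n\tanh x_n}{n}.$$

Let $Q_n=\prod_{i\le n}(1+(t_i-\xi_i)/i)$, a product of positive factors. The series $\sum\xi_i/i$ converges almost surely, so

$$\log Q_n=\sum_{i\le n}t_i/i+O(1)=\sqrt{\log n}+O(1).$$

Consequently $Q_n\to\infty$ and $S=\sum_i2/(iQ_i)<\infty$ almost surely. Moreover,

$$\frac{x_{n+1}}{Q_n}=x_1-\sum_{i\le n}\frac{H_i\tanh x_i}{iQ_i}\ge x_1-S.$$

Thus $x_n\to\infty$ on the event $\{S<x_1\}$. Since $S$ does not depend on $x_1$, this event has probability as close to one as we please when $x_1$ is a large constant. □

REMARK. The dependence of $H_n$ on $\xi_n$ in this example is allowed by A1 to A11. Such dependence also occurs in the Albert–Gardner gain, which involves the current regressor.

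## 4. Application to nonlinear regression.

We now deduce Ruppert's consistency theorem, with (3.5) added to its hypotheses. The setting is as follows.

**B1.** $Y_n=F(Z_n,\theta)+e_n$, where $Z_n\in\mathbb R^{q-1}$ and $F(z,\cdot)$ has gradient $b(z,\cdot)$.

**B2.** The estimates satisfy

$$\hat\theta_{n+1}=\hat\theta_n+n^{-1}H_n\,b(Z_n,\hat\theta_n)\,[Y_n-F(Z_n,\hat\theta_n)],$$

where the $H_n$ satisfy A2 and A11.

NOTATION. Let $\xi_n=(Z_n',e_n)'$, and for $\xi=(z',e)'$ let

$$h(x,\xi)=[F(z,\theta+x)-F(z,\theta)-e]\,b(z,\theta+x).$$

**B3.** There is a probability measure $\mu$ such that $\mu_kg\to\mu g$ almost surely for each $g\in L^2(\mu)$.

**B4.** $h$ and $\mu$ satisfy A1, A5 to A10, and (3.5).

By Lemma 3.1, A4 implies B3. The periodic designs that Ruppert considers satisfy B3 as well.

LEMMA 4.1. *Suppose the* $Z_n$ *are nonrandom with period* $N$ *and the* $e_n$ *are iid. Then* B3 *holds, with* $\mu$ *the average of the laws of* $\xi_1,\dots,\xi_N$.

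PROOF. We may assume $\mu g=0$. The $g(\xi_i)$ are independent, with variances at most $N\mu(g^2)$. The calculation in Lemma 3.1 therefore gives $\mu_kg-E\mu_kg\to0$. The numbers $Eg(\xi_i)$ are periodic and sum to zero over a period, so their partial sums are bounded. Summation by parts yields $E\mu_kg=O(1/(\rho_kn(k)))\to0$. □

THEOREM 4.1. *Under* B1 *to* B4, $\hat\theta_n\to\theta$ *almost surely.*

PROOF. The sequence $x_n=\hat\theta_n-\theta$ satisfies (1.1). Apply Corollary 3.1, with B3 in place of A4. □

EXAMPLE (linear regression). Let $F(z,\theta)=z'\theta$ and assume B1 to B3. Suppose that

$$\int(\|z\|^4+\|z\|^2e^2)\,d\mu<\infty,\qquad\int ze\,d\mu=0,$$

and that $\Sigma=\int zz'\,d\mu$ is nonsingular. Take $r=p+1$ and

$$h_1=[zz'\quad -ze],\qquad h_2(x)=[x'\quad1]',\qquad h_3=\|h_1\|,\qquad h_4=\|z\|^2.$$

Here $h_1$ does not depend on $x$, $\bar h_1=[\Sigma\quad0]$, $\bar h(x)=\Sigma x$ and $V(x)=\frac12x'\Sigma x$. Thus A1 and A5 to A10 hold. Also $\|h_2(x)\|\le1+\|\Sigma^{-1}\|\,\|\bar h(x)\|$, which gives (3.5). Hence $\hat\theta_n\to\theta$ almost surely. □

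## REFERENCES

ALBERT, A.E. and GARDNER, L.A., JR. (1967). *Stochastic Approximation and Nonlinear Regression*. M.I.T. Press, Cambridge, Mass.

BERTSEKAS, D.P. and TSITSIKLIS, J.N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10 627-642.

CAI, X. and DIAKONIKOLAS, J. (2024). Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873.

DERMAN, C. and SACKS, J. (1959). On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.* 30 601-605.

LARUELLE, S. and PAGÈS, G. (2012). Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.* 18 1-51.

LIU, S.D., CHEN, S. and ZHANG, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.* 26. arXiv:2401.07844.

MOURIER, E. (1953). Éléments aléatoires dans un espace de Banach. *Ann. Inst. H. Poincaré* 13 161-244.

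QIU, J., MA, B. and MILZAREK, A. (2024). Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954.

RANGA RAO, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33 659-680.

RUPPERT, D. (undated). Convergence of recursive estimators with applications to nonlinear regression. Manuscript, University of North Carolina.
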